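# The spectrum of data with linear latent features from two averages of a determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleig and Nemenman calculated the covariance spectrum of data generated by Gaussian latent features and additive noise, using free probability and discarding the signal-noise cross terms. We give a short, self-contained proof that keeps these terms. The averages of a determinant and of its inverse square root are both controlled by the minimum of one function of two scalars, so Markov's inequality locates the log-determinant. This yields the spectral equation for all aspect ratios and noise levels, with an explicit finite-size error. The densities in the classical and intensive regimes follow as limits.

*Introduction.* Experiments often record many variables that are driven by a few hidden ones. To detect the hidden variables in a covariance matrix, one must know which eigenvalues are produced by finite sampling. For pure noise the answer is the Marčenko–Pastur (MP) law [1]. Fleig and Nemenman [2], cited below as FN, treated noise together with random linear latent features. Their main result is the eigenvalue density of this model. It is described by a cubic equation for the Stieltjes transform in the classical statistics limit, by a sextic equation in the intensive limit, and by explicit formulas at zero noise. Their derivation uses the $\mathcal S$- and $\mathcal R$-transforms and neglects the cross terms, in part on numerical evidence.

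The shortest rigorous route we know conditions on the features and applies the MP theorem and then Silverstein's theorem [3]. This moves the work into those theorems. Their resolvent proofs combine rank-one updates, concentration of quadratic forms, concentration of the trace, and an analysis of an approximate fixed-point equation. Yaskov [4] gives a particularly short version for identity covariance. The quartic equation that results for the full model is known [5,6]. Closest to our work, Fleig [7] recently derived it, along with a variational principle, from the average of an inverse square root of a determinant. That derivation is at a physics level of rigor and takes the agreement of annealed and quenched averages as an input.

In this Letter we pair that average with the average of the determinant itself. One bounds the log-determinant from below, the other from above, and the bounds meet. Self-averaging and the value of the limit therefore come from the same calculation. Beyond linear algebra and standard facts on Stieltjes transforms, the proof needs only a Gaussian integral, the $\chi^2$ tail bound, and Markov's inequality. It quotes no result of random matrix theory.

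Several ingredients have earlier sources. The Gaussian integral and the variational viewpoint appear in [7], and related variational formulas in [8,9]. Expected determinants are a standard upper bound on channel capacity [10,11] and underlie finite free probability [12]. Differentiating a free energy by convexity is Griffiths' argument [13]. Our contribution is the matching pair of bounds and the proof it provides.

*The model and its limits.* We take $T$ observations of $N$ variables with $m$ latent features. Normalized to unit variance, the data matrix of FN and its normalized empirical covariance matrix (NECM) are

$$
\widetilde X=\sqrt{s/m}\;UV+\sqrt n\,R,\qquad C=\frac1T\widetilde X^{\mathsf T}\widetilde X. \tag{1}
$$

The matrices $U,V,R$ have sizes $T\times m$, $m\times N$, $T\times N$ and independent standard Gaussian entries. The signal and noise fractions are $s=\mathsf{SNR}/(1+\mathsf{SNR})$ and $n=1-s$. We write

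$$
q=N/T,\qquad p=m/N. \tag{2}
$$

In the notation of FN, $p=q_{V^T}$ and $n=\tilde\sigma^2$. We use their convention $\sigma_U\sigma_V=1$, so that $\bar\sigma_X^2=1/s$.

As in their calculation, the matrices first become large at fixed ratios. The *classical statistics* limit is then $q\to0$ at fixed $p$, and the *intensive* limit is $p\to0$ at fixed $q$.

*Density of pairwise correlations.* The entries of the correlation matrix can be treated directly, and we do not need them later. The cosine between two independent standard Gaussian vectors in $\mathbb R^d$, $d\ge2$, is distributed as one coordinate of a uniform point on the sphere. Its density is proportional to $(1-r^2)^{(d-3)/2}$, the symmetric Beta law with parameter $(d-1)/2$ [14].

At $s=0$, the correlation $c_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$, $i\ne j$, is such a cosine with $d=T$. As $T\to\infty$ at fixed $N$ and $m$, the law of large numbers gives $C\to nI+sV^{\mathsf T}V/m$. Hence at $s=1$ the limiting correlation is such a cosine with $d=m$. These are the pure noise and pure signal laws of FN. For intermediate $s$, letting $m\to\infty$ next gives $\sqrt m\,c_{ij}\to\mathcal N(0,s^2)$. The interpolation FN (13) gives variance $s$ instead, so it does not extend to a limit theorem for $0<s<1$.

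*Eigenvalue density.* Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $C$. Let $\mu_N$ be their empirical distribution and $g_N(z)=N^{-1}\operatorname{Tr}(zI-C)^{-1}$ its Stieltjes transform. The equation for the limit $g$ is the quartic

$$
(\tau-nh)(p-sh)=psh,\qquad \tau=zg-1,\quad h=(1+q\tau)g. \tag{3}
$$

To select its root, we put $z=-1/t$ with $t>0$, $w=-\tau$ and $\eta=-h$, and require

$$
w=n\eta+\frac{ps\eta}{p+s\eta},\qquad \eta=t(1-w)(1-qw),\qquad 0\le w\le1,\quad qw\le1. \tag{4}
$$

The fraction is read as zero when its numerator vanishes. As $w$ crosses the allowed interval, $\eta$ decreases from $t$ to $0$. The right-hand side of the first equation is continuous and nondecreasing in $\eta$, and lies between $0$ and $\eta$. Thus Eq. (4) has exactly one root $w(t)$, and $w(t)\le t$. By uniqueness and compactness, the root is continuous in $(q,p,s)\in[0,\infty)^2\times[0,1]$. Its empirical counterpart is

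$$
w_N(t)=1-zg_N(z)=\frac1N\sum_{i=1}^N\frac{t\lambda_i}{1+t\lambda_i}.
$$

**Theorem.** *For all $N,T,m\ge1$, $s\in[0,1]$ and $t,\delta>0$,*

$$
\mathbb P\big(|w_N(t)-w(t)|>\delta\big)\le 3(1+Nt)^2e^{-N\delta^2/2}. \tag{5}
$$

*If $N\to\infty$ at fixed $s$, with $N/T\to q\in[0,\infty)$ and $m/N\to p\in[0,\infty)$, then almost surely $\mu_N$ converges weakly to a deterministic probability measure $\mu$. Its Stieltjes transform $g$ solves Eq. (3) on $\mathbb C\setminus[0,\infty)$, on the branch given by Eq. (4). The measure $\mu$ is weakly continuous in $(q,p,s)$.*

The proof is in Appendices A and B. It rests on the fact that, inside a determinant, a Wishart factor with $d$ degrees of freedom acts as a scalar $a$ at a cost $d\varphi(a)$, where

$$
\varphi(a)=a-1-\log a\ge0.
$$

The model has two such factors, which leads to the function

$$
F_t(a,b)=T\varphi(a)+m\varphi(b)+N\log\big[1+ta(n+sb)\big]. \tag{6}
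$$

With $D(t)=\det(I+tC)$ and $M=\min_{a,b>0}F_t(a,b)$, we show that

$$
\mathbb E\,D(t)\le(1+Nt)^2e^{M},\qquad \mathbb E\,D(t)^{-1/2}\le(1+Nt)^2e^{-M/2}. \tag{7}
$$

Hence $\log D(t)$ is close to $M$, and Eq. (4) is the stationarity condition for $F_t$.

The spectra of FN are limits of Eq. (3), taken in Appendix C. For pure noise, $s=0$, the equation gives the MP law, so we now assume $s>0$.

**Corollary 1 (classical statistics limit).** *Fix $p>0$. As $q\to0$, the Stieltjes transform satisfies, in the limit, the cubic equation*

$$
z=\frac1g+\frac{n}{1-qng}+\frac{s}{1-sg/p}, \tag{8}
$$

*and $\mu$ converges to*

$$
\rho(\lambda)=\frac{p\sqrt{[(\lambda-\lambda_-)(\lambda_+-\lambda)]_+}}{2\pi s(\lambda-n)}+(1-p)_+\,\delta(\lambda-n),\qquad \lambda_\pm=n+s\big(1\pm p^{-1/2}\big)^2. \tag{9}
$$

*At every $q$, Eq. (8) is exact for the limiting spectrum of $C^\circ=sV^{\mathsf T}V/m+nR^{\mathsf T}R/T$.*

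Clearing denominators in Eq. (8) gives the cubic FN (15)–(19). The matrix $C^\circ$ is what remains after their two approximations, which drop the cross terms and replace $U^{\mathsf T}U/T$ by $I$. At $s=1$, Eq. (9) is their zero-noise density with its bounds, FN (20)–(21). At general $s$, it shows that their approximate bounds, FN (22), become exact as $q\to0$.

In the intensive limit, the sextic polynomial FN (C102) is the expanded form of $(1-qng)^3\,[p/s-(1+q)g]\,S$, where

$$
S=(\tau'+p)\big[1+(1+q)\tau'\big]-\frac ps\,\zeta\tau',\qquad \zeta=z-\frac n{1-qng},\quad \tau'=\zeta g-1. \tag{10}
$$

The spectrum now has two scales. Noise eigenvalues are of order one, while signal eigenvalues lie near $s/p$.

**Corollary 2 (intensive limit).** *Fix $q\ge0$ and let $p\to0$.*

*(a) The measure $\mu$ converges to the MP law with ratio $q$, scaled by $n$.*

*(b) Put $\lambda=(s/p)(1+\sqrt p\,x)$. On any bounded interval of $x$, the measure $\mu/p$ eventually has a density, which converges uniformly to*

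$$
\frac{\sqrt{[4(1+q)-x^2]_+}}{2\pi(1+q)}. \tag{11}
$$

*On any compact set outside $[-2\sqrt{1+q},\,2\sqrt{1+q}]$, this density is eventually zero.*

*(c) The sextic equation holds on both scales. Evaluated at the true $g$, we have $S\to0$ at fixed $z\notin[0,\infty)$, and $S/p\to0$ at $z=(s/p)(1+\sqrt p\,x)$ with fixed $x$, $\operatorname{Im}x>0$.*

The signal thus forms a detached bump of mass $p(1+o(1))$, with bounds

$$
\lambda_\pm=\frac sp\pm2s\sqrt{\frac{1+q}{p}}+o(p^{-1/2}). \tag{12}
$$

These agree with FN (22) and (24). At $s=1$, the continuous part of their density, FN (23), has the same limit (11). Its delta function counts the $N-m$ eigenvalues that vanish by rank.

*Discussion.* The proof makes no special provision for the cross terms. Signal and noise belong to a single Wishart factor, and separating them would only add work. The same calculation covers the extensive regime, where $q$ and $p$ both stay positive.

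The cubic and the sextic can hold for $C$ only as limits. Expanding Eq. (3) at large $z$ gives the second moment $1+s^2/p+q$. The cubic replaces the last term by $qn^2$, and the sextic replaces it by $q(n^2+s^2)$. For $q,p>0$ and $0<s<1$, neither is an exact identity, and Eq. (3) takes their place.

FN also offer estimates for the bounds away from the two limits and for the $\mathsf{SNR}$ at which the density splits. These are approximations, and we do not assert them. Our statements concern the eigenvalue density and not individual extreme eigenvalues. Finally, the argument uses the Gaussian entries of the model, whereas the longer resolvent proofs also apply to other distributions.

## Appendix A: Two averages of a determinant

### 1. Preliminaries: A single Wishart factor

Let $Z$ be a $d\times k$ standard Gaussian matrix, $W=Z^{\mathsf T}Z/d$, and $\xi_d$ a variable distributed as $\chi^2_d/d$.

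**Lemma.** *Let $A$ be a positive definite $N\times N$ matrix and $B$ a $k\times N$ matrix, both fixed. Then, for $0<a\le1$,*

$$
\mathbb E\det(A+B^{\mathsf T}WB)^{-1/2}=\mathbb E\det(A+\xi_dB^{\mathsf T}B)^{-1/2}, \tag{A1}
$$

$$
\mathbb E\det(A+B^{\mathsf T}WB)\le a^{-1}e^{d\varphi(a)}\det(A+aB^{\mathsf T}B). \tag{A2}
$$

*Proof.* Replacing $B$ by $BA^{-1/2}$, we may assume $A=I$.

For positive semidefinite $Y$ we have $\det(I+Y)^{-1/2}=\mathbb E_\psi\, e^{-\psi^{\mathsf T}Y\psi/2}$, where $\psi$ is a standard Gaussian vector. At fixed $\psi$, the quadratic form $\psi^{\mathsf T}B^{\mathsf T}WB\psi=|ZB\psi|^2/d$ is distributed as $\xi_d|B\psi|^2$. Exchanging the averages gives Eq. (A1).

For Eq. (A2), write $\det(I+B^{\mathsf T}WB)=\det(I+WBB^{\mathsf T})$. Since $W$ is rotation invariant, we may take $BB^{\mathsf T}$ diagonal, with entries $\beta_i\ge0$. Expanding in principal minors,

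$$
\det(I+WBB^{\mathsf T})=\sum_{J\subseteq\{1,\dots,k\}}\det W_J\prod_{i\in J}\beta_i .
$$

It suffices to show that $\mathbb E\det W_J\le a^{j-1}e^{d\varphi(a)}$, where $j=|J|$. This is clear for $j=0$, and for $j>d$, when the minor vanishes.

For $1\le j\le d$, the Gram determinant $d^j\det W_J$ is the product of the squared distances of $j$ Gaussian vectors from the span of their predecessors. These are independent $\chi^2$ variables with $d,d-1,\dots,d-j+1$ degrees of freedom. Comparing a decreasing sum with its integral, we obtain

$$
\log\frac{\mathbb E\det W_J}{a^{j-1}}=\sum_{i=1}^{j-1}\log\frac{1-i/d}{a}\le d\int_a^1\log\frac ua\,du=d\varphi(a).\qquad\square
$$

### 2. The latent feature model

Join $U$ and $R$ into one standard Gaussian matrix $Z=(U\;\,R)$ with $T$ rows. Then

$$
tC=B^{\mathsf T}WB,\qquad B=\sqrt t\begin{pmatrix}\sqrt{s/m}\;V\\ \sqrt n\,I\end{pmatrix},\qquad B^{\mathsf T}B=t\big(nI+sV^{\mathsf T}V/m\big).
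$$

Apply the Lemma conditionally on $V$, with $d=T$ and $A=I$. Then apply it to the remaining Wishart matrix $V^{\mathsf T}V/m$, with $d=m$ and with $A$ and $B$ multiples of $I$. This gives

$$
\mathbb E\,D(t)^{-1/2}=\mathbb E\big[1+t\xi_T(n+s\xi_m)\big]^{-N/2}, \tag{A3}
$$

$$
\mathbb E\,D(t)\le(ab)^{-1}e^{F_t(a,b)}\qquad(0<a,b\le1), \tag{A4}
$$

where $\xi_T$ and $\xi_m$ are independent.

## Appendix B: Spectrum of the normalized empirical covariance matrix

### 1. The minimum of $F_t$

Fix $t>0$ and put $K=(1+Nt)^2$. The terms of $F_t$ are nonnegative, and $\varphi$ diverges at $0$ and $\infty$. Hence the minimum $M$ is attained at some $(a,b)$, and $0\le M\le F_t(1,1)\le Nt$. At this point define

$$
y=ta(n+sb),\qquad w=\frac y{1+y},\qquad \eta=ta(1-w).
$$

The conditions $\partial_aF_t=\partial_bF_t=0$ read

$$
\frac1a=1+qt(n+sb)(1-w),\qquad \frac1b=1+\frac{s\eta}p. \tag{B1}
$$

Multiplying the first by $a$ gives $a=1-qw$. Also $w=y(1-w)=\eta(n+sb)$. Together with the second condition, these relations are Eq. (4), so $w=w(t)$.

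Equation (B1) also shows that $a,b\le1$. Since $q\le N$ and $1/p\le N$, it then gives $1/(ab)\le K$. By Eq. (A4),

$$
\mathbb E\,D(t')\le Ke^{F_{t'}(a,b)}\qquad\text{for every }t'>0. \tag{B2}
$$

### 2. The matching bound

The quantity averaged on the right of Eq. (A3) is at most $1$. By the definition of $M$, it is also at most $e^{[T\varphi(\xi_T)+m\varphi(\xi_m)-M]/2}$. It is therefore at most

$$
e^{-M/2}\;e^{\min\{T\varphi(\xi_T),\,M\}/2}\;e^{\min\{m\varphi(\xi_m),\,M\}/2}.
$$

Chernoff's bound for $\chi^2_d$ gives $\mathbb P(\xi_d\ge r)\le e^{-d\varphi(r)/2}$ for $r\ge1$, and the same bound on $\mathbb P(\xi_d\le r)$ for $r\le1$. Thus $\mathbb P(d\varphi(\xi_d)>u)\le2e^{-u/2}$, and

$$
\mathbb E\,e^{\min\{d\varphi(\xi_d),\,M\}/2}=1+\int_0^M\tfrac12e^{u/2}\,\mathbb P\big(d\varphi(\xi_d)>u\big)\,du\le1+M.
$$

By independence,

$$
\mathbb E\,D(t)^{-1/2}\le(1+M)^2e^{-M/2}\le Ke^{-M/2}. \tag{B3}
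$$

Equations (B2) and (B3) prove Eq. (7).

### 3. From determinants to the Stieltjes transform

Keep $(a,b)$ fixed and define

$$
\ell(u)=\frac1N\log D(te^u),\qquad f(u)=\frac1NF_{te^u}(a,b)=\text{const}+\log(1+ye^u).
$$

The function $\ell$ is convex, with $\ell'(0)=w_N(t)$. The function $f$ satisfies $f(0)=M/N$, $f'(0)=w(t)$ and $f''\le1/4$.

Apply Markov's inequality to Eqs. (B3) and (B2). Outside an event of probability at most $3Ke^{-N\delta^2/2}$,

$$
\ell(0)\ge f(0)-\delta^2,\qquad \ell(\pm4\delta)\le f(\pm4\delta)+\delta^2.
$$

For both values $u=\pm4\delta$, it follows that

$$
u\,w_N(t)\le\ell(u)-\ell(0)\le f(u)-f(0)+2\delta^2\le u\,w(t)+4\delta^2.
$$

Hence $|w_N(t)-w(t)|\le\delta$, which proves Eq. (5).

### 4. The large matrix limit

The bound (5) is summable in $N$, and $w(t)$ is continuous in the parameters. By the Borel–Cantelli lemma, almost surely $w_N(t)\to w(t)$ for all rational $t>0$. The measures $\mu_N$ are then tight, because $\mu_N([1/t,\infty))\le2w_N(t)$ and $w(t)\le t$.

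Every weak limit point $\mu$ satisfies

$$
\int\frac{t\lambda}{1+t\lambda}\,\mu(d\lambda)=w(t) \tag{B4}
$$

at these $t$. This fixes its Stieltjes transform on the negative rationals, and hence everywhere by analyticity. The limit point is therefore unique and deterministic. Equations (3) and (B4) extend to their full domains by the identity theorem and by continuity.

The same tightness and uniqueness argument, applied to the measures $\mu$ along a convergent sequence of parameters, gives weak continuity. This proves the Theorem. $\square$

## Appendix C: The eigenvalue density in the two limits

For $c,v>0$, consider the equation $z=1/g+v/(1-cvg)$, or equivalently $\tau=v(1+c\tau)g$. Its solution with $g\sim1/z$ at infinity is

$$
g=\frac{z-v(1-c)-\sqrt{(z-v_-)(z-v_+)}}{2cvz},\qquad v_\pm=v(1\pm\sqrt c)^2.
$$

Stieltjes inversion gives the density $\sqrt{(\lambda-v_-)(v_+-\lambda)}/(2\pi cv\lambda)$ on $[v_-,v_+]$ and an atom $(1-1/c)_+$ at zero. This is the MP law with ratio $c$, scaled by $v$. When $cv=0$, the equation gives a point mass at $v$.

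### 1. Classical statistics limit

At $q=0$ we have $h=g$, and Eq. (3) becomes

$$
z-n=\frac1g+\frac{s}{1-sg/p}.
$$

This is Eq. (8) at $q=0$. Its solution is the MP law with $c=1/p$ and $v=s$, shifted by $n$, which is Eq. (9). Continuity in $q$ gives the first part of Corollary 1.

For $C^\circ$, apply the Lemma to $R^{\mathsf T}R/T$ and then to $V^{\mathsf T}V/m$. Equations (A3) and (A4) hold with $a(n+sb)$ replaced by $na+sb$, and likewise for $\xi_T,\xi_m$. With $y=t(na+sb)$, $w=y/(1+y)$ and $g=-t(1-w)$, the stationarity conditions give

$$
\frac1a=1-qng,\qquad \frac1b=1-\frac{sg}p,\qquad w=-g\,(na+sb).
$$

These are Eq. (8) at $z=-1/t$. Again $a,b\le1$, $1/(ab)\le K$ and $w\le t$. The root $w\in[0,1]$ is unique because the right-hand side of the last equation decreases with $w$. Appendix B therefore applies unchanged. $\square$

### 2. Intensive limit

*The noise eigenvalues.* At $p=0$, Eq. (4) gives $\tau=n(1+q\tau)g$. This is the MP equation with $c=q$ and $v=n$. It is also the statement $\tau'=0$, which makes $S$ vanish at $p=0$. Continuity in $p$ proves part (a) of Corollary 2 and the first half of part (c).

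*The signal eigenvalues.* Put $z=(s/p)(1+\sqrt p\,x)$ and $\theta=\tau/\sqrt p$. Since $\tau=\int\lambda(z-\lambda)^{-1}\mu(d\lambda)$, the function $\theta(x)$ is the Stieltjes transform, in the variable $x$, of the measure

$$
\nu=(\lambda/s)\,\mu=(1+\sqrt p\,x)\,\mu/p.
$$

Equation (B4) and $w(t)\le t$ give $\int\lambda\,\mu(d\lambda)\le1$. Thus $|\theta(x)|\le1/(s\operatorname{Im}x)$ in the upper half-plane. Define

$$
H=\frac{sh}p=\frac{(1+\sqrt p\,\theta)(1+q\sqrt p\,\theta)}{1+\sqrt p\,x}.
$$

Dividing Eq. (3) by $p^2$, we find that $\theta$ is a root of

$$
P_p=H-\Big(\theta-\frac{n\sqrt p}{s}H\Big)\frac{x-(1+q)\theta-q\sqrt p\,\theta^2}{1+\sqrt p\,x}=(1+q)\theta^2-x\theta+1+O(\sqrt p). \tag{C1}
$$

This is a polynomial in $\theta$, with real coefficients for real $x$. The error is uniform for bounded $x$ and $\theta$.

Fix $x_0>1$. Choose $L>1/s$ larger than the modulus of every root of the quadratic $P_0$ for complex $|x|\le x_0$. By Rouché's theorem, for small $p$ the polynomial $P_p$ has no root on $|\theta|=L$ and exactly two roots inside. These inner roots approach those of $P_0$ uniformly in $x$.

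Since $|\theta(i)|<L$, continuity keeps $|\theta(x)|<L$ throughout the upper half of the disc $|x|<x_0$. Hence $\nu$ has a bounded density on $(-x_0,x_0)$. It equals $|\operatorname{Im}\theta(x+i0)|/\pi$ almost everywhere, and $\theta(x+i0)$ is an inner root.

For real $x$, the two inner roots are either both real or complex conjugates, so the choice between them does not affect the density. The density of $\nu$, and hence that of $\mu/p$, therefore converges uniformly to $\pi^{-1}$ times the absolute imaginary part of a root of $P_0$. This is Eq. (11).

On a compact set where $x^2>4(1+q)$, the roots of $P_0$ are real and separated. For small $p$, the inner roots then cannot be conjugate, so they are real and the density vanishes. This proves part (b).

Finally, at fixed $x$ with $\operatorname{Im}x>0$, we have $g=(1+\tau)/z=O(p)$. Thus $\tau'=\sqrt p\,\theta+O(p)$ and $p\zeta/s=1+\sqrt p\,x+O(p)$. Substituting in Eq. (10) and using Eq. (C1),

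$$
S/p=(1+q)\theta^2-x\theta+1+O(\sqrt p)=O(\sqrt p),
$$

which completes part (c). $\square$
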